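# The typical rate of primal convergence in the dual approach to convex programming

Claude

*Autonomous unpublished manuscript*

In the dual approach to convex programming, a solution is recovered by minimizing the penalty Lagrangian at approximate multipliers. Under second-order regularity conditions, an error $\delta$ in the multipliers causes an error $O(\delta)$ in the solution. We determine what remains of this estimate, for programs in $R^n$ satisfying the Slater condition, when those conditions are dropped and almost any linear function is added to the objective.

If the dual function falls off quadratically from a unique maximizer, the error is $O\big(\delta\sqrt{\log(1/\delta)\log\log\log(1/\delta)}\big)$. We construct a program on which the method of multipliers attains this law of the iterated logarithm. With four variables, the ratio of primal to dual error in this program tends to infinity however the multipliers approach their limit. Sharp exponents are also found for flatter dual functions and for data with Hölder continuous gradients. Perturbing only the right-hand side yields no rate at all, even for $C^\infty$ data.

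## 1. Introduction

Consider the convex program

$$\text{minimize } f_0(x) \text{ over } x\in X\subset R^n,\quad\text{subject to } f_i(x)\le 0,\ \ i=1,\dots,m, \tag{P}$$

and, for $r>0$, its penalty Lagrangian

$$L_r(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[\theta(y_i+2rf_i(x))^2-y_i^2\big],\qquad \theta(t)=\max\{0,t\}. \tag{1.1}$$

Rockafellar [12] showed that (P) can be solved by generating any bounded maximizing sequence $\{y^k\}$ for the dual function $g_r(y)=\inf_X L_r(\cdot,y)$ and letting $x^k$ nearly minimize $L_r(\cdot,y^k)$. For sufficiently accurate minimizations he proved [12, Corollary 5.3] that

$$|x^k-\bar x|\le s\,|y^k-\bar y|\quad\text{for all large } k. \tag{1.2}$$

His hypotheses are $C^2$ data near $\bar x\in\operatorname{int}X$, strict complementarity, independent active gradients and the second-order sufficient condition. He describes (1.2) as the typical behavior. We ask how far that description can be justified when these hypotheses are removed.

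The usual way to make "typical" precise is to perturb the objective by a linear function (a *tilt*) and, at the same time, the constraints by constants. Spingarn and Rockafellar [15] showed that for sufficiently smooth data the second-order conditions then hold almost always. Drusvyatskiy, Ioffe and Lewis [6] obtained analogous results for semi-algebraic data; see also [3]. For general convex data, Mignot's theorem [10] gives differentiable dependence of the solution at almost every joint perturbation; cf. [14].

Other work weakens the hypotheses on a fixed problem. Fernández and Solodov [8] treat the method of multipliers for $C^2$ data under the second-order sufficient condition alone. Cui, Sun and Toh [5] assume quadratic growth in the dual problem and obtain rates for the multipliers and the Kuhn–Tucker residuals. These residuals do not by themselves bound $|x^k-\bar x|$.

Here we perturb the objective alone, so that the feasible set is unchanged. Almost every tilt produces a unique solution with quadratic growth, and one might expect (1.2) to follow. It does not. Put

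$$\Lambda(\delta)=\sqrt{\log(1/\delta)\,\log\log\log(1/\delta)}.$$

Under the Slater condition, the worst primal error caused by a dual error $\delta$ has the following order for almost every tilt.

| Further hypothesis | Order | Upper bound | Example |
|---|---|---|---|
| none | $\delta^{1/2}$ | Theorem 4.1(a) | Theorem 3.2(b) |
| $g_r(\bar y)-g_r(y)\ge c\lvert y-\bar y\rvert^p$ near $\bar y$, $p>2$ | $\delta^{p/(2p-2)}$ | Theorem 4.1(b) | Theorem 3.2(a) |
| the same with $p=2$ | $\delta\Lambda(\delta)$ | Theorem 4.1(c) | Theorem 3.1 |
| $\alpha$-Hölder gradients near $\bar x\in\operatorname{int}X$, $0<\alpha<1$ | $\delta^{(1+\alpha)/2}$ | Theorem 4.6 | Theorem 3.2(a) |

No entry can be replaced by a function of smaller order. If the gradients are Lipschitz continuous near $\bar x\in\operatorname{int}X$, Theorem 4.6 restores the order $\delta$.

The examples have a single linear constraint, a positive multiplier and quadratic growth of the objective on the feasible set. In Theorem 3.1 the gradient of the objective is moreover Hölder continuous of every exponent below 1. Yet in four variables, for almost every tilt in a half-space, the exact minimizers violate (1.2) along *every* sequence $y^k\to\bar y$ with $y^k\ne\bar y$. Section 5 treats perturbations of the constraints alone.

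The iterated logarithm appears because quadratic growth in the dual forces the multiplier, as a function of the tilt, to satisfy Zygmund's condition on second differences [17]. We use the dyadic martingale method developed for such functions by Makarov [9] and by Anderson and Pitt [2]. The examples rely on Weiss's theorem on lacunary series [16] and on Erdős's antichain argument [7].

## 2. Tilted problems and the primal error

Let $X\subset R^n$ be convex and let $f_0,\dots,f_m:X\to R$ be convex. Write $f=(f_1,\dots,f_m)$. We assume throughout that $f(\hat x)<0$ for some $\hat x\in X$.

For $v\in R^n$, let $(\mathrm P_v)$ be (P) with objective $f_0(x)-v\cdot x$, and let $\mu(v)$ be its optimal value. Let $V$ be an open set of tilts for which $(\mathrm P_v)$ has an optimal solution. The function $\mu$ is concave, and hence continuous on $V$.

A *Kuhn–Tucker vector* for $(\mathrm P_v)$ is a vector $\bar y\ge0$ such that

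$$f_0(x)-v\cdot x+\bar y\cdot f(x)\ge\mu(v)\quad\text{for all }x\in X. \tag{2.1}$$

Such vectors exist for every $v\in V$ [11, Theorem 28.2]. Taking $x=\hat x$ shows that they are locally bounded in $v$. The pairs $(v,\bar y)$ form a closed subset of $V\times R^m$, so we may fix a Borel selection $w(v)$ of Kuhn–Tucker vectors. We put $w=0$ outside $V$.

From now on $L_r$ and $g_r$ refer to $(\mathrm P_v)$. With $u_i=\max\{f_i(x),-y_i/2r\}$ we have

$$L_r(x,y)=f_0(x)-v\cdot x+y\cdot u+r|u|^2. \tag{2.2}$$

By [12, Section 3], $g_r$ is concave and continuously differentiable, its maximum is $\mu(v)$, and its maximizers are the Kuhn–Tucker vectors. Also $\nabla g_r(y)=u$ if $x$ minimizes $L_r(\cdot,y)$.

In the *method of multipliers*, $x^k$ minimizes $L_r(\cdot,y^k)$ and $y_i^{k+1}=\theta(y^k_i+2rf_i(x^k))$. The sequence $\{y^k\}$ then converges to a Kuhn–Tucker vector [13].

Call $v\in V$ *regular* if, for some optimal solution $\bar x$ and some constant $C$,

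$$\mu(v+t)\ge\mu(v)-t\cdot\bar x-C|t|^2\quad\text{for all small }t\in R^n. \tag{2.3}$$

Optimal solutions are subgradients of $-\mu$, and a finite convex function has a second-order expansion almost everywhere [1]. Thus almost every $v\in V$ is regular. For feasible $x$, (2.3) gives

$$t\cdot(x-\bar x)\le\big[f_0(x)-v\cdot x-\mu(v)\big]+C|t|^2\quad\text{for all small }t. \tag{2.4}$$

Hence $\bar x$ is the only optimal solution, and the objective grows quadratically near $\bar x$ on the feasible set.

For regular $v$, a Kuhn–Tucker vector $\bar y$ and a number $q\ge0$, define the *primal error*

$$E(\delta)=\sup\big\{|x-\bar x| : x\in X,\ |y-\bar y|\le\delta,\ L_r(x,y)-g_r(y)\le q\,[\mu(v)-g_r(y)]\big\}.$$

The tolerance here is that of [12, (5.18)], and (1.2) corresponds to $E(\delta)=O(\delta)$. For $p\ge2$ we consider the growth condition

$$g_r(\bar y)-g_r(y)\ge c|y-\bar y|^p\quad\text{for some } c>0 \text{ and all } y \text{ near }\bar y. \tag{$\mathrm G_p$}$$

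It implies that $\bar y$ is the only Kuhn–Tucker vector. Under the hypotheses of [12, Section 5], it holds with $p=2$.

## 3. Problems with slow primal convergence

In this section $X=R^d\times R$, $x=(x',z)$ and $v=(a,b)$. The only constraint is $z\le0$, and

$$V=\{(a,b):a\in R^d,\ b>1\}.$$

The objective functions will all have the following property.

**(A)** *The function $f_0$ is strictly convex and continuously differentiable. Every $v\in V$ is regular and has a unique Kuhn–Tucker vector $\bar y$, which is positive. For all $r>0$ and all $y$, the function $L_r(\cdot,y)$ has a unique minimizer $\xi(y)$.*

The theorems below concern exact minimizers, so they bound $E(\delta)$ from below for every $q\ge0$.

**Theorem 3.1.** *For each $d\ge1$ there is a function $f_0$ with property (A), whose gradient is locally Hölder continuous of every exponent below 1, such that $(\mathrm G_2)$ holds for all $v\in V$ and $r>0$. For almost every $v\in V$ and every $r>0$, the following statements hold, with $\delta=|y-\bar y|$.*

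(a) *One has*
$$0<\limsup_{y\to\bar y}\frac{|\xi(y)-\bar x|}{\delta\Lambda(\delta)}<\infty .$$

(b) *The method of multipliers, started at any $y^0\neq\bar y$, satisfies*
$$0<\limsup_{k\to\infty}\frac{|x^k-\bar x|}{|y^k-\bar y|\sqrt{k\log\log k}}<\infty .$$

(c) *If $d\ge3$ and $0<\beta<\frac12-\frac1d$, then*
$$|\xi(y)-\bar x|\ge\delta\,\big(\log(1/\delta)\big)^\beta\quad\text{for all } y\ne\bar y \text{ sufficiently near }\bar y .$$

Without $(\mathrm G_2)$ the loss can be a power of $\delta$, along a subsequence of the iterates.

**Theorem 3.2.** *Let $d=1$. In each case below there is a function $f_0$ with property (A) such that the displayed conclusion holds for the method of multipliers, for almost every $v\in V$, every $r>0$ and every $y^0\ne\bar y$.*

(a) *Let $0<\alpha<1$. Then $\nabla f_0$ is locally $\alpha$-Hölder continuous, $(\mathrm G_p)$ holds on $V$ with $p=1+1/\alpha$, and*
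$$\limsup_{k\to\infty}\frac{|x^k-\bar x|}{|y^k-\bar y|^{\gamma}}>0,\qquad \gamma=\frac{1+\alpha}2=\frac p{2p-2}.$$

(b) *Let $\omega$ be positive and nondecreasing, with $\omega(\delta)=o(\delta^{1/2})$. Then*
$$\limsup_{k\to\infty}\frac{|x^k-\bar x|}{\omega(|y^k-\bar y|)}=\infty .$$

We construct $f_0$ from its partial conjugate with respect to $x'$.

**Lemma 3.3.** *Let $\Phi(a,z)$ be continuously differentiable on $R^d\times R$, and suppose that*

(i) *$\nabla_a\Phi(\cdot,z)$ is Lipschitz continuous with constant $1/2$ for every $z$;*

(ii) *$\Phi(a,z)-z^2/4$ is convex in $z$ for every $a$;*

(iii) *$\Phi(a,0)=0$ and $|\Phi_z(a,0)|\le1$ for every $a$.*

*Then the function*

$$f_0(x',z)=\max_{a}\big\{a\cdot x'-\tfrac12|a|^2+\Phi(a,z)\big\} \tag{3.1}$$

*has property (A). The maximum is attained at a unique point $A(x)$, and*

$$\nabla f_0(x)=\big(A(x),\ \Phi_z(A(x),z)\big). \tag{3.2}$$

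*For $v=(a,b)\in V$ put $D(z)=\Phi_z(a,z)-\Phi_z(a,0)$, and let $z$ be the last coordinate of $\xi(y)$. For $y$ near $\bar y$,*

$$\xi(y)-\bar x=\big(-\nabla_a\Phi(a,z),\,z\big),\qquad |y-\bar y|=2r|z|+|D(z)|,\qquad g_r'(y)=z. \tag{3.3}$$

*In the method of multipliers with $y^0\ne\bar y$, the last coordinates $z_k$ of $x^k$ are nonzero, tend to $0$, and satisfy*

$$|y^{k+1}-\bar y|=|D(z_k)|. \tag{3.4}$$

*Proof.* The expression in (3.1) is convex in $x$ by (ii) and strongly concave in $a$ by (i). So $f_0$ is finite and convex, and $A(x)$ is the unique solution of $A=x'+\nabla_a\Phi(A,z)$. By (i),

$$|A(x)-A(\tilde x)|\le2|x'-\tilde x'|+2\,|\nabla_a\Phi(A(\tilde x),z)-\nabla_a\Phi(A(\tilde x),\tilde z)|. \tag{3.5}$$

The right side of (3.2) is therefore a continuous selection of subgradients of $f_0$, and hence is the gradient. Its value determines $A(x)$, then $z$ by (ii), and then $x'$. Thus $\nabla f_0$ is injective and $f_0$ is strictly convex.

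By (3.1),
$$f_0(x',z)-a\cdot x'\ge\Phi(a,z)-\tfrac12|a|^2,$$
with equality exactly when $x'=a-\nabla_a\Phi(a,z)$. So $(\mathrm P_v)$ reduces to minimizing $\Phi(a,z)-bz$ over $z\le0$. By (iii),
$$\bar x=(a,0),\qquad \bar y=b-\Phi_z(a,0)>0,\qquad \mu(v)=-\tfrac12|a|^2 .$$
In particular, $v$ is regular.

The minimization of $L_r(\cdot,y)$ reduces in the same way to a strongly convex problem in $z$. Its solution is the root of

$$\theta(y+2rz)=\bar y-D(z). \tag{3.6}$$

The function $D$ is continuous and strictly increasing, with $D(0)=0$. For $y$ near $\bar y$ the root is therefore given by $\bar y-y=2rz+D(z)$. This proves (3.3), and (3.4) follows from (3.6).

Finally, (3.6) shows that $z=0$ only if $y=\bar y$. By induction $z_k\ne0$ for all $k$, and $z_k\to0$ because $y^k\to\bar y$. ∎

Integrating $g_r'$ in (3.3), we see that

$$|D(z)|=O(|z|^\alpha)\ \text{ with }0<\alpha\le1\quad\text{implies}\quad(\mathrm G_p)\text{ with } p=1+1/\alpha. \tag{3.7}$$

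The behavior in Theorem 3.1 comes from the sums
$$S_N(t)=\sum_{j=0}^{N-1}\cos(8^jt),\qquad \mathbf S_N(a)=\big(S_N(a_1),\dots,S_N(a_d)\big).$$
The law of the iterated logarithm for lacunary trigonometric series [16] gives

$$\limsup_{N\to\infty}\frac{|S_N(t)|}{\sqrt{N\log\log N}}=1\quad\text{for almost every }t. \tag{3.8}$$

We also need to know that $\mathbf S_N$, like a random walk, escapes to infinity when $d\ge3$.

**Lemma 3.4.** *If $0<\beta<\frac12-\frac1d$, then for almost every $a\in R^d$ one has $|\mathbf S_N(a)|>N^\beta$ for all large $N$.*

*Proof.* Let $t$ be uniformly distributed on $[0,2\pi)$, and let $\tau_1,\tau_2,\dots$ be the digits of $t/2\pi$ in base 8. Let $J$ be the set of $j\in\{0,\dots,N-1\}$ with $\tau_{j+1}\in\{0,4\}$. Condition on $J$ and on all the other digits. The $2^{|J|}$ remaining configurations are equally likely.

Changing $\tau_{j+1}$ from 4 to 0 decreases $t$ by $\pi8^{-j}$. The terms of $S_N$ with index above $j$ are unchanged. The term with index $j$ increases by at least $2\cos(\pi/4)=\sqrt2$. The earlier terms change by at most $\pi/7$ in total. Thus $S_N$ increases by more than $1/2$.

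The configurations for which $S_N$ lies in a given interval of length $1/2$ therefore form an antichain. By Sperner's theorem, their conditional probability is at most $(|J|+1)^{-1/2}$. Since $|J|$ is binomial with parameters $N$ and $1/4$, the mean of $(|J|+1)^{-1}$ is at most $4/N$. The unconditional probability is thus at most $2N^{-1/2}$.

It follows that $|S_N(t)|\le N^\beta$ has probability $O(N^{\beta-1/2})$. For independent coordinates, $|\mathbf S_N(a)|\le N^\beta$ then has probability $O(N^{d(\beta-1/2)})$, which is summable. The Borel–Cantelli lemma and periodicity finish the proof. ∎

Fix a $C^\infty$ function $\chi$ with $\chi(t)=t$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. If positive numbers $t_j$ satisfy $t_{j+1}\le\lambda t_j$ with $\lambda<1$, then summing geometric series gives

$$\sum_j|\chi(z/t_j)|\le C,\qquad\sum_jt_j^{\sigma}\min\{1,s/t_j\}\le Cs^\sigma\quad(0<\sigma<1), \tag{3.9}$$

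with $C$ independent of $z\in R$ and $s>0$.

*Proof of Theorem 3.1.* For small $\varepsilon>0$, let

$$\Phi(a,z)=\tfrac12z^2+\varepsilon\sum_{j\ge0}8^{-2j}\chi(8^jz)\sum_{i=1}^d\sin(8^ja_i).$$

The series and its first derivatives converge uniformly, so $\Phi$ is continuously differentiable. Condition (iii) holds for small $\varepsilon$. The Hessian in $a$ is diagonal, with entries bounded by $\varepsilon\sum_j|\chi(8^jz)|$, so (i) follows from (3.9).

For $z\neq0$ the series is locally finite, and $\chi''(8^jz)\ne0$ for at most one $j$. Hence $\frac12\le\Phi_{zz}\le2$ there, if $\varepsilon$ is small. Since $\Phi_z$ is continuous, this gives (ii) and

$$\tfrac12|z|\le|D(z)|\le2|z|. \tag{3.10}$$

Define $f_0$ by (3.1). It has property (A), and $(\mathrm G_2)$ holds by (3.7).

Let $0<\sigma<1$. By (3.9), $\nabla_a\Phi$ is $\sigma$-Hölder in $z$ and $\Phi_z$ is $\sigma$-Hölder in $a$, each uniformly in the other variable. Also $\Phi_z$ is Lipschitz in $z$. By (3.2) and (3.5), $\nabla f_0$ is locally $\sigma^2$-Hölder.

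Suppose that $8^{-N}<|z|\le8^{-N+1}$. Then $\chi(8^jz)$ equals $8^jz$ for $j<N$ and vanishes for $j>N$. Therefore
$$\nabla_a\Phi(a,z)=\varepsilon z\,\big(\mathbf S_N(a)+O(1)\big).$$
By (3.3) and (3.10), $\delta/|z|$ lies between $2r+\frac12$ and $2r+2$. Also $|\mathbf S_{N+1}-\mathbf S_N|\le\sqrt d$. Consequently there are $c,C>0$ such that, for all $y\neq\bar y$ near $\bar y$,

$$c\,\big(1+|\mathbf S_{N(\delta)}(a)|\big)\le\frac{|\xi(y)-\bar x|}{\delta}\le C\,\big(1+|\mathbf S_{N(\delta)}(a)|\big),\qquad N(\delta)=\lfloor\log_8(1/\delta)\rfloor. \tag{3.11}$$

Now (a) follows from (3.8), and (c) follows from Lemma 3.4 applied with a slightly larger $\beta$.

For the method of multipliers, (3.3), (3.4) and (3.10) give
$$\frac1{4r+1}\le\frac{|y^{k+1}-\bar y|}{|y^k-\bar y|}\le\frac1{r+1}\quad\text{for large }k.$$
So the integers $N_k=N(|y^k-\bar y|)$ eventually lie between two positive multiples of $k$ and have bounded increments. Every large $N$ is thus within a bounded distance of some $N_k$, and $\mathbf S_N-\mathbf S_{N_k}$ is then bounded. Statement (b) follows from (3.8) and (3.11). ∎

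*Proof of Theorem 3.2.* We choose positive numbers $\eta_j$ and $h_j$, with $\eta_1=\frac12$ and $B_j=h_j^2/\eta_j$, such that

$$\eta_{j+1}\le\eta_j^2,\qquad B_{j+1}\le\eta_j^2,\qquad h_{j+1}/\eta_{j+1}\ge10\,h_j/\eta_j. \tag{3.12}$$

In case (a), take $h_j=\eta_j^\gamma$, so that $B_j=\eta_j^\alpha$. In case (b), take $B_1=1$ and $B_{j+1}=\eta_j^2$, and require also that $h_j\ge j\,\omega(j\eta_j)$ for $j\ge2$. In both cases all the requirements are met by making each $\eta_{j+1}$ small enough in turn. Both $\sum B_j$ and $\sum h_j$ are finite.

Define $\rho$ by $\rho''=|\chi''|$ and $\rho(0)=\rho'(0)=0$. It vanishes on $[-1,1]$, and $\rho'$ is bounded and Lipschitz continuous. Let

$$\Phi(a,z)=\tfrac12z^2+\varepsilon\sum_{j\ge1}h_j^2\big[\chi(z/\eta_j)\sin(a/h_j)+\rho(z/\eta_j)\big].$$

The series vanishes at $z=0$ and its first derivatives converge uniformly. Each bracket is convex in $z$, which gives (ii) and $|D(z)|\ge|z|$. For small $\varepsilon$, (iii) holds, and (i) follows from (3.9). Define $f_0$ by (3.1).

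If $|z|\le\eta_j$, the brackets with index at most $j$ are linear in $z$. Hence

$$|z|\le|D(z)|\le|z|+C\sum_{i>j}B_i\le|z|+2C\eta_j^2\qquad(|z|\le\eta_j). \tag{3.13}$$

If in addition $|z|\ge2\eta_{j+1}$, then
$$\Phi_a(a,z)=\varepsilon z\sum_{i\le j}\frac{h_i}{\eta_i}\cos(a/h_i).$$
By (3.12), the terms with $i<j$ contribute at most $h_j/(9\eta_j)$ to this sum. Therefore

$$|\Phi_a(a,z)|\ge\frac{\varepsilon h_j|z|}{3\eta_j}\quad\text{if }\ 2\eta_{j+1}\le|z|\le\eta_j\ \text{ and }\ |\cos(a/h_j)|\ge\tfrac12. \tag{3.14}$$

For almost every $a$, the inequality $|\cos(a/h_j)|\ge\frac12$ holds for infinitely many $j$. Indeed, since $h_j\to0$, the set where it fails for all $j\ge j_0$ occupies at most a third of any interval. That set is null by the Lebesgue density theorem.

Fix such an $a$, and put $\kappa=1/(2r+2)$. For large $j$, let $k$ be the last index with $|z_k|\ge\kappa\eta_j$. This index tends to infinity with $j$. By (3.3), (3.4) and (3.13),
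$$|z_k|\le|D(z_k)|=2r|z_{k+1}|+|D(z_{k+1})|\le(2r+1)\kappa\eta_j+2C\eta_j^2\le\eta_j .$$
Also $\kappa\eta_j\ge2\eta_{j+1}$ for large $j$. So (3.3) and (3.14) give, for infinitely many $j$,
$$|y^k-\bar y|\le(2r+1)\eta_j,\qquad|x^k-\bar x|\ge\tfrac13\varepsilon\kappa h_j .$$
By the choice of $h_j$, this proves the displayed conclusions in both cases.

It remains to check the smoothness and growth in case (a). We have $h_j=\eta_j^\gamma$ and $B_j=\eta_j^\alpha=h_j^{\alpha/\gamma}$. Applying (3.9) with $\sigma=\gamma$, $\alpha$ and $\alpha/\gamma$, we obtain
$$|\Phi_a(a,z)-\Phi_a(a,\tilde z)|\le C|z-\tilde z|^\gamma,$$
$$|\Phi_z(a,z)-\Phi_z(\tilde a,\tilde z)|\le|z-\tilde z|+C|z-\tilde z|^\alpha+C|a-\tilde a|^{\alpha/\gamma}.$$
By (3.5), $A$ is locally $\gamma$-Hölder. By (3.2), $\nabla f_0$ is then locally $\alpha$-Hölder. Condition $(\mathrm G_p)$ follows from (3.7). ∎

## 4. Dual growth, smoothness and rates of convergence

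We return to the general setting of Section 2 and show that the examples are the worst possible. Here $r>0$, $q\ge0$ and the Kuhn–Tucker vector $\bar y$ are arbitrary. Constants may depend on these, on $v$ and on the problem.

**Theorem 4.1.** *Let $v$ be regular.*

(a) *One has $E(\delta)=O(\delta^{1/2})$.*

(b) *If $(\mathrm G_p)$ holds with $p>2$, then $E(\delta)=O(\delta^{p/(2p-2)})$.*

(c) *If $(\mathrm G_2)$ holds, then $E(\delta)=O(\delta\log(1/\delta))$. If in addition $v$ lies outside a null set depending only on the problem, then*
$$E(\delta)=O(\delta\Lambda(\delta)).$$

The growth condition is assumed only at the tilt $v$ itself. The proof uses three lemmas. We write $e^1,\dots,e^n$ for the coordinate vectors.

**Lemma 4.2.** *Let $v$ be regular, and put $\Omega(h)=\max_{j,\pm}|w(v\pm he^j)-\bar y|$. For all small $h>0$ and all $\delta>0$,*

$$E(\delta)\le C\Big[h+\frac{\delta^2}{h}+\frac{\delta\,\Omega(h)}{h}\Big]. \tag{4.1}$$

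*Proof.* Let $x\in X$ and $|y-\bar y|\le\delta$. With $u$ as in (2.2), put
$$\ell=f_0(x)-v\cdot x+\bar y\cdot u-\mu(v).$$
Then $\ell\ge0$ by (2.1), and
$$L_r(x,y)=\mu(v)+\ell+(y-\bar y)\cdot u+r|u|^2 .$$
In particular, $g_r(y)\ge\mu(v)-\delta^2/4r$. If $x$ meets the tolerance in the definition of $E(\delta)$, then $L_r(x,y)\le\mu(v)+q\delta^2/4r$. Consequently

$$\ell+\tfrac12r|u|^2\le(q+2)\delta^2/4r. \tag{4.2}$$

Now apply (2.1) to the tilt $v+t$ and the vector $w(v+t)$. Using $u\ge f(x)$ and (2.3), we get
$$t\cdot(x-\bar x)\le C|t|^2+\ell+(w(v+t)-\bar y)\cdot u .$$
Taking $t=\pm he^j$ and using (4.2) gives (4.1). ∎

**Lemma 4.3.** *Let $v$ be regular and let $(\mathrm G_p)$ hold. For a unit vector $e$, put*
$$\Delta(t)=w(v+te)-\bar y,\qquad s(h)=\Delta(h)/h .$$
*There are $C,h_0>0$ such that*

$$|\Delta(t)-t\,s(h)|\le Ch^{2/p}\quad\text{whenever }0<h\le h_0\text{ and }|t|\le h. \tag{4.3}$$

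*Proof.* Let $0<t',t''\le h$, and put
$$v'=v+t'e,\qquad v''=v-t''e,\qquad\lambda=\frac{t''}{t'+t''}.$$
Then $v=\lambda v'+(1-\lambda)v''$. Let $y=\lambda w(v')+(1-\lambda)w(v'')$. Since $y\ge0$, relations (2.2), (2.1) and (2.3) give, for every $x\in X$,
$$L_r(x,y)\ge f_0(x)-v\cdot x+y\cdot f(x)\ge\lambda\mu(v')+(1-\lambda)\mu(v'')\ge\mu(v)-Ch^2 .$$

Thus $g_r(\bar y)-g_r(y)\le Ch^2$. For small $h$, concavity of $g_r$ places $y$ in the neighborhood where $(\mathrm G_p)$ applies. So $|y-\bar y|\le C_1h^{2/p}$, that is,
$$|t''\Delta(t')+t'\Delta(-t'')|\le C_1(t'+t'')\,h^{2/p}.$$

Taking $t'=h$ proves (4.3) for $t<0$, with constant $2C_1$. Taking $t''=h$ gives
$$|\Delta(t')+(t'/h)\Delta(-h)|\le2C_1h^{2/p}.$$
Combined with the case $t=-h$, this proves (4.3) for $t>0$, with constant $4C_1$. Finally, $\Delta(0)=0$ because $\bar y$ is unique. ∎

The last lemma is a pointwise form of the martingale estimate used in [2, 9].

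**Lemma 4.4.** *Let $\varphi:R\to R$ be any function. Let $M_k(t)$ be the slope of its chord over the dyadic interval $[i2^{-k},(i+1)2^{-k})$ containing $t$. For almost every $t$ at which $M_{k+1}(t)-M_k(t)$ is bounded in $k$, one has*
$$M_k(t)=O\big(\sqrt{k\log\log k}\big).$$

*Proof.* It suffices to work on $[0,1)$. The difference $d_k=M_k-M_{k-1}$ takes opposite constant values on the two halves of each dyadic interval of length $2^{-k+1}$. Hence, for each positive integer $B$,
$$Z_k=\sum_{j=1}^k d_j\,\mathbf 1_{\{|d_j|\le B\}}$$
is a martingale with increments bounded by $B$. The maximal form of the Azuma–Hoeffding inequality gives
$$\operatorname{Prob}\Big\{\max_{k\le2^l}|Z_k|\ge2B\sqrt{2^l\log l}\Big\}\le2l^{-2}.$$
By the Borel–Cantelli lemma, $Z_k=O(\sqrt{k\log\log k})$ almost everywhere. Where $\sup_j|d_j|\le B$, we have $M_k=M_0+Z_k$. It remains to take the union of the exceptional sets over $B$. ∎

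*Proof of Theorem 4.1.* Since $w$ is locally bounded, so is $\Omega$. Taking $h=\delta^{1/2}$ in (4.1) proves (a).

Assume $(\mathrm G_p)$, and apply Lemma 4.3 with $e=e^j$. The choices $t=h/2$ and $t=\pm h$ give

$$|s(h/2)-s(h)|\le2Ch^{2/p-1},\qquad|\Delta(\pm h)|\le h|s(h)|+Ch^{2/p}. \tag{4.4}$$

The function $s$ is bounded on $[h_0/2,h_0]$. Summing the first inequality over successive halvings, we obtain
$$\Omega(h)=O(h^{2/p})\quad(p>2),\qquad\Omega(h)=O(h\log(1/h))\quad(p=2).$$
Taking $h=\delta^{p/(2p-2)}$ in (4.1) proves (b) and the first assertion of (c).

For the second assertion, fix $j$. Let $v_k^-$ and $v_k^+$ be obtained from $v$ by replacing $v_j$ with the endpoints of its dyadic interval of length $2^{-k}$. Put
$$M_k(v)=2^k\big(w(v_k^+)-w(v_k^-)\big).$$
These are Borel functions of $v$. Apply Lemma 4.4 to each component of $w$ on each line parallel to $e^j$. By Fubini's theorem, there is a null set outside which boundedness of $M_{k+1}(v)-M_k(v)$ implies $M_k(v)=O(\sqrt{k\log\log k})$. Discard these null sets for $j=1,\dots,n$.

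Let $v$ be a remaining regular tilt satisfying $(\mathrm G_2)$, and let $h=2^{-k}\le h_0$. The points $v_k^\pm$ and $v_{k+1}^\pm$ all have the form $v+te^j$ with $|t|\le h$. By (4.3),
$$|M_k(v)-s(h)|\le2C,\qquad|M_{k+1}(v)-s(h)|\le4C .$$
The increments of $M_k(v)$ are therefore bounded, and $s(2^{-k})=O(\sqrt{k\log\log k})$. By (4.4), $\Omega(h)=O(h\Lambda(h))$ for $h=2^{-k}$. Choosing such an $h$ in $[\delta,2\delta)$ in (4.1) completes the proof. ∎

**Corollary 4.5.** *For almost every $v\in V$ at which $(\mathrm G_2)$ holds, the following is true. Suppose that $|y^k-\bar y|=O(\lambda^k)$ with $0<\lambda<1$, and that $x^k\in X$ minimizes $L_r(\cdot,y^k)$ to within $q\,[\mu(v)-g_r(y^k)]$. Then*
$$|x^k-\bar x|=O\big(\lambda^k\sqrt{k\log\log k}\big).$$

*Proof.* Apply Theorem 4.1(c) with $\delta$ a constant multiple of $\lambda^k$. ∎

*Remark.* The first bound in Theorem 4.1(c) is also sharp. In the example of Theorem 3.1, the regular tilts with $a=0$ have $S_N(a_i)=N$. By (3.11), the error of the exact minimizers then has order $\delta\log(1/\delta)$.

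The next result uses smoothness in place of dual growth. It assumes neither uniqueness of the multipliers nor strict complementarity.

**Theorem 4.6.** *For almost every $v\in V$ the following is true. If $\bar x\in\operatorname{int}X$ and $f_0,\dots,f_m$ have $\alpha$-Hölder continuous gradients near $\bar x$, where $0<\alpha\le1$, then*
$$E(\delta)=O(\delta^{(1+\alpha)/2}).$$

*Proof.* For $I\subset\{1,\dots,m\}$, let $(\mathrm P_{v,I})$ be the problem retaining only the constraints indexed by $I$. Its optimal value $\mu_I(v)$ is concave in $v$, and the boundary of the convex set where it is finite is null. So, for almost every $v$, each $\mu_I$ that is finite at $v$ has a second-order expansion there. Fix such a $v$. Then (2.4) holds for every problem $(\mathrm P_{v,I})$ that is solved by $\bar x$.

Write $G_i=\nabla f_i(\bar x)$ and
$$b_i(x)=f_i(x)-f_i(\bar x)-G_i\cdot(x-\bar x).$$
Each $b_i$ is convex and nonnegative, and $b_i(\bar x+\zeta)=O(|\zeta|^{1+\alpha})$. The Kuhn–Tucker conditions give $v-G_0=\sum_{i\ge1}\bar y_iG_i$, with $f_i(\bar x)=0$ whenever $\bar y_i>0$.

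Let $(x,y)$ be as in the definition of $E(\delta)$, and let $u$ and $\ell$ be as in Lemma 4.2. Then
$$\ell=b_0(x)+\sum_{i\ge1}\bar y_i\big[b_i(x)+(u_i-f_i(x))\big].$$
All the terms are nonnegative. By (4.2), $b_0(x)=O(\delta^2)$, and whenever $\bar y_i>0$,

$$b_i(x)=O(\delta^2),\qquad G_i\cdot(x-\bar x)=f_i(x)-b_i(x)=u_i+O(\delta^2)=O(\delta). \tag{4.5}$$

By Carathéodory's theorem there are a set $I\subset\{i:\bar y_i>0\}$ and numbers $\hat y_i\ge0$ such that the $G_i$, $i\in I$, are independent and $v-G_0=\sum_I\hat y_iG_i$. In particular, $\bar x$ solves $(\mathrm P_{v,I})$.

Given $K>0$, independence and (4.5) provide a vector $\zeta$ with
$$G_i\cdot(x-\bar x+\zeta)=-K\delta^{1+\alpha}\quad(i\in I),\qquad|\zeta|\le C_1(\delta+K\delta^{1+\alpha}).$$
Take $\delta$ so small that $K\delta^\alpha\le1$. Then $|\zeta|\le2C_1\delta$, and for small $\delta$ the midpoint $\tilde x$ of $x$ and $\bar x+\zeta$ lies in $X$. By convexity,
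$$b_i(\tilde x)\le\tfrac12b_i(x)+\tfrac12b_i(\bar x+\zeta)\le C_2\delta^{1+\alpha}\qquad(i\in I\cup\{0\}),$$
where $C_2$ does not depend on $K$.

Choose $K=2C_2$. Then $f_i(\tilde x)=b_i(\tilde x)-C_2\delta^{1+\alpha}\le0$ for $i\in I$, so $\tilde x$ is feasible for $(\mathrm P_{v,I})$. Its objective value exceeds the optimum by
$$b_0(\tilde x)+C_2\delta^{1+\alpha}\sum_I\hat y_i=O(\delta^{1+\alpha}).$$
Applying (2.4) for $(\mathrm P_{v,I})$ with $|t|=\delta^{(1+\alpha)/2}$ gives $|\tilde x-\bar x|=O(\delta^{(1+\alpha)/2})$. The result follows because $|x-\bar x|\le2|\tilde x-\bar x|+|\zeta|$. ∎

## 5. Perturbation of the constraints alone

A generic tilt always yields some rate. A generic right-hand side yields none, even when the data are $C^\infty$ and the dual function is quadratic near its maximizer. The example is in the spirit of those of Bolte and Pauwels [4], but the construction is direct.

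**Theorem 5.1.** *Let $\omega$ be positive and nondecreasing, with $\omega(\delta)\to0$ as $\delta\to0$. There is a convex $C^\infty$ function $f_0(x',z)$ on $R^2\times R$ such that, for every $u<0$ and every $r>0$, the problem*
$$\text{minimize } f_0(x',z)\quad\text{subject to } z-u\le0$$
*has a unique solution $\bar x$ and the unique Kuhn–Tucker vector $\bar y=-u$, and*
$$g_r(y)=g_r(\bar y)-\frac{(y-\bar y)^2}{2+4r}\quad\text{for }y\ge0.$$
*The method of multipliers, started at any $y^0\ne\bar y$, satisfies*
$$\limsup_{k\to\infty}\frac{|x^k-\bar x|}{\omega(|y^k-\bar y|)}=\infty .$$

*Proof.* Choose $h_j\downarrow0$ successively so that
$$h_j\sum_{i<j}\frac1{i!\,h_i}\le\frac1{j\cdot j!},\qquad\omega(jh_j)\le\frac1{j\cdot j!}.$$
Put
$$W(z)=\sum_{j\ge1}\frac1{j!}\big(\cos(z/h_j),\ \sin(z/h_j)\big),$$
and let $W_j$ be the $j$-th partial sum. Then $|W-W_j|\le1/(j\cdot j!)$.

Let $\psi$ be a convex $C^\infty$ function that vanishes on $(-\infty,1]$, is positive on $(1,\infty)$ and is affine on $[2,\infty)$. Put
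$$H_j(x',z)=\psi\big(j\,|x'-W_j(z)|\big).$$
This function is $C^\infty$, and each of its derivatives of positive order is bounded. Since $\psi(j|\cdot|)$ is convex, the chain rule expresses the Hessian of $H_j$ as a positive semidefinite matrix plus a bounded term in the $(z,z)$ entry.

Choose $C_j\ge1$ to bound that term, the value $H_j(0,0)$, and all derivatives of $H_j$ of orders $1,\dots,j$. Then
$$f_0(x',z)=\tfrac12z^2+\sum_{j\ge1}\frac{H_j(x',z)}{2^jC_j}$$
is convex and $C^\infty$. The series is nonnegative and vanishes exactly when $x'=W(z)$.

After minimization in $x'$, the objective is $z^2/2$. Hence $\bar x=(W(u),u)$ and $\bar y=-u$. For $y\ge0$, the minimizer of $L_r(\cdot,y)$ is
$$\big(W(u+t),\,u+t\big),\qquad t=\frac{\bar y-y}{1+2r},$$
and $g_r$ has the stated form. In the method of multipliers, $y^1\ge0$ and $y^1\ne\bar y$. From then on, the corresponding values of $t$ satisfy $t_{k+1}=t_k/(1+2r)\ne0$.

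For every large $j$ there is therefore a $k$ with $h_j/(1+2r)\le|t_k|\le h_j$. The $j$-th term of $W(u+t_k)-W(u)$ has length at least $1/((2+4r)\,j!)$. The earlier terms contribute at most $1/(j\cdot j!)$, and the later ones at most $2/(j\cdot j!)$. So for large $j$,
$$|x^k-\bar x|\ge\frac1{j!}\Big(\frac1{2+4r}-\frac3j\Big),\qquad\omega(|y^k-\bar y|)\le\omega(jh_j)\le\frac1{j\cdot j!}.$$
The quotient tends to infinity with $j$. ∎
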